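# On the average-case complexity of global optimization at critical smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** Global minimization of a stationary Gaussian random field on the unit cube, by means of adaptively chosen exact function values, is considered. The dimension $d$ is fixed. The spectral density is assumed comparable to that of the Matérn model of smoothness 2, whose sample functions just fail to be twice continuously differentiable. With $L=\log(1/\epsilon)$, the least average number of evaluations that gives mean error $\epsilon$ is shown to be of order $L$ for $d\le3$, $L\log L$ for $d=4$, and $L^{d/4}$ for $d\ge5$. The P-algorithm with successively halved thresholds attains this order. When the minimum is not attained on the boundary, the best almost sure error after $N$ evaluations is $\exp(-\Theta(N\log N))$. The proofs rest on a description of the set of $t$-optimal points, whose expected volume is of order $t^{d/2}\log(1/t)^{-d/4}$.

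**Keywords** Global optimization · Average-case complexity · Convergence rate · Gaussian random fields · P-algorithm

## 1 Introduction

In the approach to global optimization based on statistical models, the objective function is treated as a sample function of a Gaussian random field. The conditional distribution of the field determines where to evaluate next [1, 2]. Two questions are basic to this approach. How many evaluations are necessary on average under a given model [3, 4]? Does an algorithm derived from the model use about that many? The present paper answers both, up to constant factors and in every fixed dimension, for a class of models on the border of twice differentiability.

These models are suggested by the algorithm of Calvin, Gimbutienė, Phillips and Žilinskas [5]. That algorithm approximates the minimum $f^*$ of a function $f$ on $A=[0,1]^d$ by subdividing rectangles. It ranks them essentially as the P-algorithm would if the conditional standard deviation in a cell of side $h$ were of order $h^2$. Its error after $N$ evaluations is eventually at most $c_1\exp(-c_2\sqrt N)$, provided that $f\in C^2(A)$ has a unique, interior, nondegenerate minimizer $x^*$. The analysis goes through the integral

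$$\mathcal I_f(\epsilon)=\int_A\frac{dx}{(f(x)-f^*+\epsilon)^{d/2}},\tag{1}$$

which is then asymptotic to a constant multiple of $(\det D^2f(x^*))^{-1/2}\log(1/\epsilon)$. Among the Matérn models, the one with conditional standard deviation of order $h^2$ has smoothness 2. Its sample functions are not in $C^2(A)$, so the analysis of [5] does not apply to them.

Our main result is that, under this model, the average number of evaluations necessary and sufficient for mean error $\epsilon=e^{-L}$ is of order

$$\Psi_d(L)=\sum_{1\le k\le L}\Big(\frac Lk\Big)^{d/4}\asymp\begin{cases}L,&d\le3,\\ L\log L,&d=4,\\ L^{d/4},&d\ge5.\end{cases}\tag{2}$$

The upper bound is attained by a P-algorithm that uses the exact conditional distribution. We also determine the best almost sure convergence rate, which is superlinear.

The change at dimension four has the following informal explanation. At resolution $2^{-k}$ the Hessian of the field is a sum of $k$ independent matrices of comparable size. At the minimizer this random walk has to stay nearly positive definite, which pushes all its eigenvalues up to order $\sqrt k$. The $k$th scale therefore contributes $k^{-d/4}$ to (1), and reliable error control multiplies the cost by $L^{d/4}$. If the sublevel sets were those of a paraboloid, the same count would give $L^{1+d/4}$.

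Most earlier average-case results concern Brownian motion. There the nonadaptive error is of order $N^{-1/2}$ [6]. Adaptive algorithms achieve every polynomial order [7], and $O(\log^2(1/\epsilon))$ evaluations suffice on average [8], but exponential convergence is impossible [9]. For multivariate Gaussian fields, polynomial error bounds are given in [10]. The rate $\exp(-cN/(\log N)^{d/4})$ is obtained in [11] for smoother fields with quadratic behavior at the optimum. Exponential rates under assumptions on the sublevel sets appear in [12, 13]. None of these papers determines the order of the average cost for a given multivariate model. In Lipschitz optimization, an integral like (1) is known to govern the cost of certifying a given function [14–16].

Several ideas in the proofs have precedents. Contact points of convex minorants were related to persistence probabilities by Sinai [17], and Molchan [18] used this relation for fractional Brownian motion. Cameron–Martin shifts are a standard tool for such probabilities [19]. Our count of supporting slopes is a discrete form of Alexandrov's normal mapping argument, and the count of evaluations in a cell resembles the analysis of greedy kernel interpolation [20]. The main new step is Lemma 5, a multivariate contact estimate with no logarithmic loss.

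Only function evaluations are counted as cost. The constants depend on $d$, so the tractability question of [4] is not settled here.

## 2 The algorithm

Fix $d\ge1$. Throughout, $f$ is a centered stationary Gaussian field on $\mathbb R^d$ with continuous sample functions and an even spectral density $S$ satisfying

$$\mathbf Ef(x)f(y)=\int\cos\langle\omega,x-y\rangle S(\omega)\,d\omega,\qquad c_0\le(1+|\omega|)^{d+4}S(\omega)\le C_0\tag{3}$$

for some $c_0,C_0>0$. This includes the Matérn model of smoothness 2, with any variance and any invertible linear rescaling of the argument. The letters $c,C$ denote positive constants that depend only on $d$ and $S$ and may change from line to line. The symbol $\asymp$ means equality up to such factors.

Let $f^*=\min_Af$, let $x^*$ be the lexicographically first minimizer, and put

$$V(t)=\{x\in A:f(x)\le f^*+t\}.$$

An *algorithm* chooses points $x_1,x_2,\ldots\in A$. Each point is a measurable function of the preceding values and of an independent random seed. The algorithm may stop after a number $N\ge1$ of evaluations that is determined in the same way. We write

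$$M_i=\min_{l\le i}f(x_l),\qquad\Delta_i=M_i-f^*.$$

Allowing an unevaluated point as the answer would change the cost by at most one.

Let $\mathcal F_i$ be generated by the seed and the first $i$ values. Given $\mathcal F_i$, the field is Gaussian, with the mean $\mu_i(x)$ and standard deviation $s_i(x)$ that it would have if the points had been fixed in advance. The same holds at a finite stopping time [21]. In particular $\mu_0=0$ and $s_0$ is constant.

For a threshold $t>0$, the P-algorithm [1, 2] evaluates $f$ where the improvement probability

$$\pi_i(x)=\mathbf P\{f(x)\le M_i-t\mid\mathcal F_i\}=\Phi\Big(\frac{M_i-t-\mu_i(x)}{s_i(x)}\Big)\tag{4}$$

is largest. Here $\Phi$ is the standard normal distribution function. The function $\pi_i$ is continuous and vanishes at the evaluated points.

Given $\epsilon$, set $L=\log(1/\epsilon)$, $u=2(d+3)\sqrt L$, and $t_j=4us_02^{-j}$ for integer $j$. The algorithm is as follows.

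1. Evaluate $f$ at an arbitrary point and set $j=0$.
2. While the maximum of (4) with $t=t_j$ exceeds $\Phi(-2u)$, evaluate $f$ at a maximizer of (4). This step is called *stage $j$*.
3. If $t_j\le\epsilon/4$, stop. Otherwise increase $j$ by one and return to step 2.

As a safeguard, the algorithm is stopped in any case after $\bar N=\lceil\epsilon^{-d}\rceil$ evaluations.

**Theorem 1** *Assume (3). For all sufficiently small $\epsilon>0$:*

*(a) the algorithm above satisfies $\mathbf E\Delta_N\le\epsilon$ and $\mathbf EN\le C\Psi_d(L)$;*

*(b) every algorithm with $\mathbf E\Delta_N\le\epsilon$ satisfies $\mathbf EN\ge c\Psi_d(L)$.*

Thus for $d\le3$ each further digit of accuracy costs, on average, a bounded number of evaluations. For $d\ge4$ no algorithm has this property.

The next theorem concerns the asymptotic setting of [5], in which the algorithm never stops.

**Theorem 2** *Assume (3).*

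*(a) There is a rectangular partition algorithm such that, almost surely, $\Delta_N\le\exp(-cN\log N)$ for all sufficiently large $N$.*

*(b) The event that $f^*$ is not attained on the boundary of $A$ has positive probability. For every algorithm, almost surely on this event, $\Delta_N\ge\exp(-CN\log N)$ for all sufficiently large $N$.*

Our last theorem takes the place of Lemma 2 of [5]. We write $|V|$ for the volume of a set $V$.

**Theorem 3** *Assume (3). For $0<t\le1/2$ and for small $\epsilon$,*

$$\mathbf E|V(t)|\asymp\frac{t^{d/2}}{\log(1/t)^{d/4}},\qquad\mathbf E\,\mathcal I_f(\epsilon)\asymp\sum_{1\le k\le\log(1/\epsilon)}k^{-d/4}.$$

In particular, for $d\ge5$ the integral (1) almost surely remains bounded as $\epsilon\downarrow0$.

## 3 Approximation error bounds

The lemmas of this section are proved in Appendix A.

We first decompose the field by scale. Put $S_*(\omega)=\frac12c_0(1+|\omega|)^{-d-10}$ and $\tilde S=S-S_*$, so that $S/2\le\tilde S\le S$. Let $\xi_0,\xi_1,\ldots$ be independent centered stationary Gaussian fields with spectral densities

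$$S_*+\tilde S\,1_{\{|\omega|<1\}}\quad(j=0),\qquad\tilde S\,1_{\{2^{j-1}\le|\omega|<2^j\}}\quad(j\ge1).$$

We may assume that $f=\sum_j\xi_j$. For $k\ge1$ define

$$f_k=\sum_{j\le k}\xi_j,\qquad H_k=D^2f_k,\qquad r_k=2^{-k},\qquad\eta_k=r_k^2\sqrt k.$$

For $j<k$, the matrix $H_k(v)-H_j(v)$ is independent of $f_j$. By (3), its entries have variance at most $C(k-j)$.

Let $T_{k,v}$ be the second-order Taylor polynomial of $f_k$ at $v$, and set

$$W_k(v)=r_k^{-2}\max_{\|x-v\|_\infty\le2r_k}|f(x)-T_{k,v}(x)|.$$

Put $A'=[-2,3]^d$ and $\gamma=1-1/(2d)$.

**Lemma 1** *(a) For $k\ge1$, $v\in A$ and $z\ge0$, we have $\mathbf P\{W_k(v)>z\}\le Ce^{-cz^2}$.*

*(b) There is a constant $B\ge1$ such that the events $\mathcal B_k=\{\max_{A'}|f-f_k|>B\eta_k\}$ satisfy $\mathbf P(\mathcal B_k)\le C2^{-32dk}$.*

*(c) There is a random variable $Y$, with $\mathbf P\{Y>z\}\le Ce^{-cz^2}$, that bounds $|g|$, $|\nabla g|$ and the $\gamma$-Hölder constant of $\nabla g$ on $A'$ for all $g\in\{f,f_1,f_2,\ldots\}$.*

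**Lemma 2** *Let $y\in A$ be at distance $h$ from the set of evaluated points, with $h=1$ if there are none. The conditional standard deviations of $f(y)$ and $\partial_1f(y)$ are at least $ch^2$ and $ch$, respectively.*

The Cameron–Martin space of $\xi_0$ contains all smooth functions of compact support. It therefore contains $d$ functions that agree with the coordinates on $A'$. Splitting off their span gives

$$\xi_0(x)=\xi_0'(x)+\langle a,x\rangle,\qquad x\in A',\tag{5}$$

where $a$ is a nondegenerate Gaussian vector independent of $\xi_0',\xi_1,\xi_2,\ldots$. An event or variable determined by $\xi_0',\xi_1,\xi_2,\ldots$ will be called *tilt-free*. Examples are $H_k(v)$ and $W_k(v)$ for $v\in A$.

The *cells of level* $n\ge1$ are the rectangles

$$Q_n(v)=\{x\in A:\|x-v\|_\infty\le r_n/2\},\qquad v\in\Gamma_n=A\cap r_n\mathbb Z^d.$$

For $v\in\Gamma_n$ let $I(v)=\{i:0<v_i<1\}$, and let $m(v)$ be the size of $I(v)$. Summing over the faces of $A$ shows that $\sum_vr_n^{m(v)}\le3^d$. The number of cells of level $n$ that meet $V(t)$ is denoted by $K_n(t)$.

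**Lemma 3** *Let $v\in\Gamma_n$, $m=m(v)$, $\lambda>0$ and $X=\lambda+\|H_n(v)\|+W_n(v)$. If $Q_n(v)$ meets $V(\lambda r_n^2)$, then*

$$|\partial_if_n(v)|\le Cr_nX,\qquad i\in I(v).\tag{6}$$

*For every tilt-free event $\mathcal E$,*

$$\mathbf P\big(\{Q_n(v)\cap V(\lambda r_n^2)\ne\emptyset\}\cap\mathcal E\big)\le Cr_n^m\,\mathbf E[X^m;\mathcal E].\tag{7}$$

The next lemma provides a shift of bounded Cameron–Martin norm that adds curvature of order $\sqrt k$ at scale $r_k$.

**Lemma 4** *Let $k\ge4$, $j=\lfloor k/4\rfloor$, $v\in A$, and*

$$Z=k^{-1/2}\operatorname{tr}\big(H_k(v)-H_j(v)\big),\qquad\phi(x)=\mathbf E\big[Z\,(f(x)-f(v))\big].$$

*Then $\operatorname{Var}Z\le C$, and*

$$0\le\phi(v+y)\le C\sqrt k\,|y|^2\ \text{ for all }y,\qquad\phi(v+y)\ge c\,r_k\sqrt k\,|y|\ \text{ for }r_k\le|y|\le\sqrt d.\tag{8}$$

*Let $g=f$ or $g=f_k$, and let $E$ be a measurable set of functions that is invariant under adding constants. Then for $b,z\ge0$,*

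$$\mathbf P\{g\in E,\ Z\le z\}\le e^{bz+Cb^2}\,\mathbf P\{g-b\phi\in E\}.\tag{9}$$

## 4 Proof of Theorem 1

We first outline the argument for an interior cell of level $n$. Two things must happen for the cell to meet $V(\eta_n)$. A coarse version of the field must have an approximate supporting plane there, which by Lemma 5 has probability $O(n^{-d/2})$. The gradient must also be $O(r_n\sqrt n)$, which by Lemma 3 contributes a factor $O(r_n^dn^{d/2})$. The powers of $n$ cancel, so on average only boundedly many cells qualify. This is Lemma 6, from which both bounds on the cost follow. Lemmas 5 and 6 are proved in Appendix B.

Let $I\subset\{1,\ldots,d\}$, let $\mathbb R^I$ be the corresponding coordinate subspace, and let $0<\rho\le1$. The *contact event* $\mathcal C_k=\mathcal C_k(v,I,\rho)$ is the event that, for some $p\in\mathbb R^I$,

$$f_k(v+y)\ge f_k(v)+\langle p,y\rangle-3B\eta_k\qquad\text{for all }y\in\mathbb R^I,\ |y|\le\rho.\tag{10}$$

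For $v\in A$ it is tilt-free.

**Lemma 5** *Let $I$ have $m\ge1$ elements, let $k\in\{1,4,16,\ldots\}$, and let $k\le n\le16k$. Then*

$$\mathbf P(\mathcal C_k)\le C\rho^{-1/2}k^{-m/2},\qquad\mathbf E\big[\|H_n(v)\|^{2m};\mathcal C_k\big]\le C\rho^{-1/2}k^{m/2}.\tag{11}$$

Put $R(t)=t^{1/2}\log(1/t)^{-1/4}$, so that $R(\eta_n)\asymp r_n$. Let $A_0=[1/4,3/4]^d$.

**Lemma 6** *(a) For $n\ge1$ we have $\mathbf EK_n(\eta_n)\le C$. More generally,*

$$\mathbf EK_n(t)\le C\big(1+R(t)/r_n\big)^d,\qquad0<t\le1/2.\tag{12}$$

*(b) There is $n_0\ge2$ such that, for $n\ge n_0$, the event*

$$\mathcal G_n=\{x^*\in A_0,\ \text{and }f(y)\le f^*+C\eta_n\text{ whenever }|y-x^*|\le r_n\}$$

*has probability at least $c$.*

*Proof of Theorem 3* Lemma 6 gives $\mathbf E|V(\eta_n)|\le Cr_n^d$, and $\mathbf E|V(C\eta_n)|\ge cr_n^d$ for $n\ge n_0$. By monotonicity, $\mathbf E|V(t)|\asymp R(t)^d$. Next,

$$\mathbf E\,\mathcal I_f(\epsilon)=\frac d2\int_0^\infty\frac{\mathbf E|V(t)|}{(t+\epsilon)^{d/2+1}}\,dt.$$

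The ranges $t\le\epsilon$ and $t\ge1/2$ contribute $O(1)$. The rest is of order $\int_\epsilon^{1/2}\log(1/t)^{-d/4}\,dt/t$. □

### 4.1 The upper bound

*A confidence band.* We keep the data unchanged after the algorithm stops. Let $\mathcal G$ be the event that

$$|f(x)-\mu_i(x)|\le us_i(x)+\epsilon^2\qquad\text{for all }x\in A,\ 0\le i\le\bar N.\tag{13}$$

Take a net in $A$ with covering radius $\epsilon^{d+7}$ and at most $C\epsilon^{-d(d+7)}$ points. The probability that $|f-\mu_i|>us_i$ at some point of the net, for some $i\le\bar N$, is at most

$$C\epsilon^{-d(d+8)}e^{-u^2/2}\le C\epsilon^{d+4}.$$

The functions $f$, $\mu_i$ and $s_i$ have Lipschitz constants at most $Y$, $\mathbf E[Y\mid\mathcal F_i]$ and $C$, respectively. By the inequalities of Markov and Doob, the first two are at most $\epsilon^{-d-4}$ for all $i$, except with probability $C\epsilon^{d+4}$. Hence $\mathbf P(\mathcal G^c)\le C\epsilon^{d+4}$ for small $\epsilon$.

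*The end of a stage.* Assume that $\mathcal G$ occurs. Write $g=f-f^*$, and omit the evaluation index. Let $J\le CL$ be the first index with $t_J\le\epsilon/4$. Every threshold $t$ that is used exceeds $\epsilon/8$, so $\epsilon^2\le t/4$.

At the end of stage $j$ we have $\mu(x)-M+t_j\ge2us(x)$ for all $x$. By (13), it follows that $us(x)\le f(x)-M+2t_j$. Therefore

$$M-f^*\le2t_j,\qquad us(x)\le g(x)+2t_j\quad(x\in A).\tag{14}$$

The case $i=0$ of (13) gives $g\le t_0$. Thus (14) also holds for negative $j$, if the "end of stage $j$" then means the end of step 1.

*The selected points.* Let $x$ be selected in a stage with threshold $t$. At that moment $M-f^*\le4t$ by (14), and $\mu(x)-M+t<2us(x)$. Hence

$$3us(x)>f(x)-M+3t/4.$$

At most eight points of the stage satisfy $f(x)\le M-t/2$, since each lowers $M$ by at least $t/2$. Call the other points *ordinary*. An ordinary point satisfies $3us(x)>\max\{t/4,\,g(x)-4t\}$, and so

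$$us(x)>(g(x)+t)/63.\tag{15}$$

Assign it to class $j$ if $t_{j+1}<g(x)+t\le t_j$. Then $-1\le j\le J$, the point lies in $V(t_j)$, and it is selected after the end of stage $j-1$.

*Counting one class.* Fix $j$ and put $w=t_j/u\le8s_0$. Let $F_x$ denote $f(x)$ as an element of $L^2(\mathbf P)$, and regard the evaluated points as fixed. Then $s(x)$ is the distance from $F_x$ to the span of the vectors belonging to the evaluated points. Let $\Pi$ be the projection onto the orthogonal complement of this span at the end of stage $j-1$.

For distinct points $x,x'$ of class $j$,

$$\|\Pi F_x\|\le5w,\qquad\|\Pi F_x-\Pi F_{x'}\|>w/126.$$

The first inequality follows from (14). The second follows from (15), applied to the later of the two points.

By Lemma 1(a), for $x\in Q_n(v)$ the vector $F_x$ is within $C_1r_n^2$ of $T_{n,v}(x)$, for some constant $C_1$. For a given cell, the vectors $T_{n,v}(x)$ lie in a subspace of dimension at most $\binom{d+2}2$. Let $n_j\ge1$ be the least integer with $C_1r_{n_j}^2\le w/504$, so that $r_{n_j}^2\asymp t_j/u$.

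For the points of class $j$ in one cell of level $n_j$, the vectors $\Pi T_{n_j,v}(x)$ have norm at most $6w$ and mutual distances at least $w/252$. There are therefore at most $C$ such points in each cell. On $\mathcal G$ we obtain

$$N\le CL+C\sum_{j=-1}^JK_{n_j}(t_j).\tag{16}$$

*Conclusion.* We always have $K_{n_j}(t_j)\le C(u/t_j)^{d/2}$. The right side of (16) is thus at most $CL+C(u/\epsilon)^{d/2}<\bar N$. On $\mathcal G$, therefore, stage $J$ is completed, and $\Delta_N\le\epsilon/2$ by (14). Consequently

$$\mathbf E\Delta_N\le\epsilon/2+\mathbf E[2Y;\mathcal G^c]\le\epsilon.$$

The terms of (16) with $t_j>1/2$ sum to at most $Cu^{d/2}\le CL^{d/4}$. For the other terms, (12) gives

$$\mathbf EK_{n_j}(t_j)\le C+C\big(L/\log(1/t_j)\big)^{d/4},$$

and these bounds sum to at most $C\Psi_d(L)$. Finally, $\bar N\,\mathbf P(\mathcal G^c)\le1$. This proves part (a).

### 4.2 The lower bound

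Take an algorithm with $\mathbf E\Delta_N\le\epsilon$ and $\mathbf EN<\infty$. Let $\mu,s,M$ refer to the final data. Put $z=\sqrt{L/8}$ and $\tau=\sqrt\epsilon$. Call $y\in A$ *unresolved* if

$$zs(y)\ge f(y)-f^*+\tau.$$

Fix $y$ and consider the event

$$\mathcal O=\{s(y)>0,\ \mu(y)\le M-\tau+2zs(y)\},$$

which is determined by the data. On $\mathcal O$, the conditional probability that $f(y)\le M-\tau$ is at least $\Phi(-2z)\ge c\epsilon^{1/4}/\sqrt L$. That inequality implies $\Delta_N\ge\tau$, which has probability at most $\sqrt\epsilon$. Hence $\mathbf P(\mathcal O)\le C\epsilon^{1/4}\sqrt L$.

If $y$ is unresolved, then either $\mathcal O$ occurs or $f(y)<\mu(y)-zs(y)$. The latter event has probability at most $e^{-z^2/2}=\epsilon^{1/16}$. The set $U$ of unresolved points therefore satisfies

$$\mathbf E|U|\le C\epsilon^{1/16}.\tag{17}$$

Let $n_0\le n\le\kappa L$, where $\kappa>0$ is a small constant, so that $\tau\le\eta_n$. On $\mathcal G_n$, every $y\notin U$ with $|y-x^*|\le r_n$ has $zs(y)\le C\eta_n$. By Lemma 2, such a point is within distance

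$$h_n=Cr_n(n/L)^{1/4}$$

of an evaluated point. We choose $\kappa$ so small that $h_n\le r_n/4$ and $r_n^d\ge\epsilon^{1/32}$.

Let $N_n$ count the evaluated points with $r_n/4\le|x-x^*|\le5r_n/4$. On $\mathcal G_n$, the balls of radius $h_n$ around these points, together with $U$, cover the shell $r_n/2\le|y-x^*|\le r_n$. Thus

$$CN_nh_n^d\ge cr_n^d\,1_{\mathcal G_n}-|U|.$$

Lemma 6(b) and (17) now give $\mathbf EN_n\ge c(L/n)^{d/4}$ for small $\epsilon$. The regions defining $N_n$ are disjoint when $n$ runs over the multiples of 3. Summing over those in $[n_0,\kappa L]$ yields $\mathbf EN\ge c\Psi_d(L)$. This proves part (b). □

## 5 Proof of Theorem 2

One more lemma, proved in Appendix B, is needed. Call a cell $Q_n(v)$ *remote* if it meets $V(\eta_n)$ and $|v-x^*|\ge n^{1/20}r_n$.

**Lemma 7** *The expected number of remote cells of level $n$ is at most $Cn^{-1/30}$.*

### 5.1 The upper bound

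We describe one *run*, with a large parameter $L$. Let $P_{n,v}$ be the tensor product quadratic interpolant of $f$ at the $3^d$ equally spaced nodes of $Q_n(v)$. This interpolation reproduces $T_{n,v}$ and has Lebesgue constant $(5/4)^d$. Hence

$$|f-P_{n,v}|\le C_2r_n^2W_n(v)\quad\text{on }Q_n(v),\qquad C_2=1+(5/4)^d.$$

Put $w=C_3\sqrt{\log L}$, with $C_3$ chosen below, and $e_n=C_2wr_n^2$.

1. Set $n=1$ and $U=A$.
2. Compute $P_{n,v}$ for every cell of level $n$ that meets $U$. Let $P^*$ be the least value of these interpolants on their cells. Replace $U$ by the union of the sets $\{x\in Q_n(v):P_{n,v}(x)\le P^*+2e_n\}$.
3. If $4e_n\le e^{-L}$, evaluate $f$ at a point of $U$ and stop.
4. Increase $n$ by $J$, where $J=1$ if $n<\sqrt L$ and $J=\lceil\frac1{10}\log_2n\rceil$ otherwise. Return to step 2.

The sequence of levels is deterministic, and for large $L$ all of them are at most $L$.

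Let $\mathcal X$ be the event that $W_n(v)>w$ for some cell of level $n\le L$ that has $n=1$ or meets $V(Lr_n^2)$. By (7), Lemma 1(a) and the Cauchy–Schwarz inequality,

$$\mathbf P(\mathcal X)\le CL^{d+1}e^{-cw^2}\le C/L$$

if $C_3$ is large enough. We claim that, outside $\mathcal X$, each execution of step 2 ends with

$$x^*\in U\subset V(4e_n).\tag{18}$$

Suppose that the cells treated at level $n$ cover $x^*$ and have $W_n(v)\le w$, as they do for $n=1$. Then the interpolation errors are at most $e_n$, so $|P^*-f^*|\le e_n$ and (18) follows. Since $4e_n\le Lr_{n+J}^2$, the same two properties hold at the next level. This proves the claim, and the run ends with error at most $e^{-L}$.

We now bound the cost outside $\mathcal X$. After level $n$, at most $K_{n+J}(4e_n)$ cells are treated at the next level.

If $n<\sqrt L$, this number has mean at most $Cw^{d/2}$. This follows from (12) when $4e_n\le1/2$, and by counting all cells otherwise.

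If $n\ge\sqrt L$, put $n'=n+2J$. For large $L$,

$$\eta_{n'}\ge r_n^2n^{1/10}/16\ge4e_n,\qquad(n')^{1/20}r_{n'}\le r_{n+J}.$$

So $V(4e_n)$ is covered by a ball of radius $Cr_{n+J}$ around $x^*$ and the remote cells of level $n'$. By Lemma 7, $K_{n+J}(4e_n)$ is at most $C$ plus a nonnegative variable of mean at most $CL^{-1/60}$. There are at most $CL/\log L$ levels of this second kind.

The cost of the run is thus at most $CL/\log L$ plus a nonnegative variable of mean at most $CL^{59/60}$. We abort the run after $C_4L/\log L$ evaluations, with $C_4$ sufficiently large. By Markov's inequality, it still reaches error $e^{-L}$ with probability at least $1-CL^{-1/61}$.

The algorithm performs these runs for $L=2^i$, $i=1,2,\ldots$. By the Borel–Cantelli lemma, all but finitely many succeed. The first $i$ runs use at most $C2^i/i$ evaluations. So after $N$ evaluations a run with $2^i\ge cN\log N$ has been completed. This proves part (a).

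### 5.2 The lower bound

That the event in part (b) has positive probability is shown in the proof of Lemma 6.

Let $L$ be large, $\epsilon=e^{-L}$ and $k=\lceil3L\rceil$. Estimate (20) of Appendix A gives

$$\mathbf E\max_A\|D^2f_k\|\le CL^{3/2},\qquad\mathbf E\max_A|\nabla(f-f_k)|\le C\epsilon^2.$$

Hence, with probability at least $1-CL^{-1/2}$,

$$|\nabla f(x)-\nabla f(y)|\le L^2|x-y|+\epsilon,\qquad x,y\in A.\tag{19}$$

Let $h_i$ be the distance from $x_{i+1}$ to $\{x_1,\ldots,x_i\}$, with $h_0=1$. By Lemma 2, with probability at least $1-C/L$,

$$|\nabla f(x_{i+1})|\ge h_i/L^2\qquad\text{for all }0\le i<L.$$

Assume that both events occur, and put $G_i=\min_{l\le i}|\nabla f(x_l)|$. Then $G_1\ge L^{-2}$ and, for $1\le i<L$,

$$G_i\le|\nabla f(x_{i+1})|+L^2h_i+\epsilon\le(1+L^4)|\nabla f(x_{i+1})|+\epsilon.$$

So $G_{i+1}\ge L^{-5}G_i$ as long as $G_i\ge2\epsilon$. By induction,

$$G_N\ge L^{-5N}\ge\epsilon^{5/16}\qquad\text{for }N\le L/(16\log L).$$

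Now let $x\in V(\epsilon)$ be at distance at least $\sqrt\epsilon$ from the boundary. A step of length $\sqrt\epsilon$ from $x$ against the gradient lowers $f$ by at most $\epsilon$. By (19), this forces $|\nabla f(x)|\le3L^2\sqrt\epsilon<\epsilon^{5/16}$. Hence $x$ is not among the first $L/(16\log L)$ evaluated points.

By the Borel–Cantelli lemma, this conclusion holds almost surely for all large $L$ that are powers of 2. If $f^*$ is not attained on the boundary, then for small $\epsilon$ the whole of $V(\epsilon)$ is at distance at least $\sqrt\epsilon$ from the boundary. Given a large $N$, take the least power $L$ of 2 with $N\le L/(16\log L)$. Then $\Delta_N>e^{-L}$ and $L\le CN\log N$. □

## Appendix A

This appendix contains the proofs of Lemmas 1–4.

*Proof of Lemma 1* Let $\|\cdot\|_\psi$ be the sub-Gaussian norm, that is, the Orlicz norm for the function $e^{x^2}-1$. By (3), the rescaled fields $4^j\xi_j(2^{-j}x)$ have spectral moments of order up to 8 that are bounded uniformly in $j$. Their derivatives of order at most 3 therefore have bounded variance and are uniformly Lipschitz in $L^2(\mathbf P)$.

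By Dudley's entropy bound and the Borell–TIS inequality [22], these fields have $C^3$ versions, and their $C^3$ norms on a unit cube have bounded $\psi$-norm. Taking the maximum of $\ell$ variables increases a common bound on their $\psi$-norms by a factor of at most $C\sqrt{\log(1+\ell)}$. So, for every cube $Q$ of side $h$ and every multi-index with $|\alpha|\le3$,

$$\Big\|\max_Q|\partial^\alpha\xi_j|\Big\|_\psi\le C2^{(|\alpha|-2)j}\sqrt{\log(2+2^jh)}.\tag{20}$$

For (a), use Taylor's formula and third derivatives for $j\le k$, and function values for $j>k$. This gives

$$\|W_k(v)\|_\psi\le C\sum_{j\le k}2^{j-k}+C\sum_{j>k}4^{k-j}\sqrt{j-k}\le C.$$

The second sum also bounds the $\psi$-norm of $r_k^{-2}\max|f-f_k|$ on any cube of side $r_k$. A union bound gives $\mathbf P(\mathcal B_k)\le C2^{dk}e^{-cB^2k}$, which proves (b).

For (c), the $\gamma$-Hölder constant of $\nabla\xi_j$ on $A'$ is at most

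$$2^{1+\gamma j}\max_{A'}|\nabla\xi_j|+2^{(\gamma-1)j}\max_{A'}\|D^2\xi_j\|.$$

By (20), the $C^{1,\gamma}(A')$ norm of $\xi_j$ has $\psi$-norm at most $C2^{(\gamma-1)j}\sqrt{j+1}$. Take $Y$ to be the sum over $j$ of these $C^{1,\gamma}(A')$ norms. □

*Proof of Lemma 2* The conditional standard deviation of a linear functional of $f$ is its supremum over those functions in the Cameron–Martin unit ball that vanish at the evaluated points. The squared Cameron–Martin norm of $g$ is a constant multiple of $\int|\hat g|^2/S$.

Choose a smooth $\chi$ supported in the open unit ball with $\chi(0)=\partial_1\chi(0)=1$. For $0<h\le\sqrt d$, the function $g(x)=\chi((x-y)/h)$ vanishes at the evaluated points. By (3), its squared norm is at most

$$Ch^{2d}\int|\hat\chi(h\omega)|^2(1+|\omega|)^{d+4}\,d\omega\le Ch^{-4}.$$

Since $g(y)=1$ and $\partial_1g(y)=1/h$, the lemma follows. □

*Proof of Lemma 3* Let $x\in Q_n(v)\cap V(\lambda r_n^2)$ and $i\in I(v)$. The points $x^\pm$ obtained by changing the $i$th coordinate of $x$ by $\pm r_n/2$ belong to $A$. Comparison with $T_{n,v}$ gives

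$$-\lambda r_n^2\le f(x^\pm)-f(x)\le\pm\tfrac12r_n\partial_if_n(v)+Cr_n^2\big(\|H_n(v)\|+W_n(v)\big).$$

This proves (6).

Now condition on $\xi_0',\xi_1,\xi_2,\ldots$, which fixes $X$ and $\mathcal E$. By (5), the inequalities (6) confine $m$ coordinates of $a$ to a cube of side $2Cr_nX$. These coordinates have a bounded joint density, and (7) follows. □

*Proof of Lemma 4* Let $\Omega=\{2^j\le|\omega|<2^k\}$. Then

$$\operatorname{Var}Z=\frac1k\int_\Omega|\omega|^4\tilde S\,d\omega\le C,\qquad\phi(v+y)=\frac1{\sqrt k}\int_\Omega(1-\cos\langle\omega,y\rangle)|\omega|^2\tilde S\,d\omega.$$

The first part of (8) follows from $0\le1-\cos x\le x^2/2$.

The function $y\mapsto\int_{1/2\le|\omega|<1}(1-\cos\langle\omega,y\rangle)\,d\omega$ is continuous and positive away from zero. It is of order $|y|^2$ near zero and has a positive limit at infinity. It is therefore at least $c\min\{|y|^2,1\}$. Applying this to each dyadic shell of $\Omega$ gives

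$$\phi(v+y)\ge\frac c{\sqrt k}\sum_{i=j+1}^k\min\{|y|^2,4^{-i}\}.$$

If $r_k\le|y|\le4^{-j}$, each term with $j<i\le2j$ equals $|y|^2\ge r_k|y|$, and there are $j\ge k/7$ such terms. If $4^{-j}<|y|\le\sqrt d$, the first term is at least $4^{-j}|y|/(4\sqrt d)$, and $4^{-j}\ge2^{-k/2}\ge kr_k$. In both cases the sum is at least $ckr_k|y|$, which proves (8).

Under the density $\exp(-bZ-\frac12b^2\operatorname{Var}Z)$, the field $g$ keeps its covariance and acquires the mean $-b\,\mathbf E[Zg(\cdot)]$. This is the Cameron–Martin formula [23]. The new mean differs from $-b\phi$ by a constant. Hence

$$\mathbf P\{g-b\phi\in E\}=\mathbf E\big[e^{-bZ-b^2\operatorname{Var}Z/2};\,g\in E\big].$$

Restricting the expectation to $\{Z\le z\}$ gives (9). □

## Appendix B

This appendix contains the proofs of Lemmas 5–7.

*Proof of Lemma 5* By stationarity we may take $v=0$. If $4j\le k$, then $\eta_k\le\eta_j/32$. Outside $\mathcal B_j\cup\mathcal B_k$ we have $|f_k-f_j|\le B(\eta_j+\eta_k)$ on $A'$. Since $2B\eta_j+5B\eta_k\le3B\eta_j$, it follows that

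$$\mathcal C_k\subset\mathcal C_j\cup\mathcal B_j\cup\mathcal B_k\qquad(4j\le k).\tag{21}$$

*Step 1: strict contact is rare.* Suppose that $k\ge4$ and $r_k\le\rho$, and put $\theta=r_k\sqrt k$. Let $\mathcal D(x)$ be the event that, for some $p_x\in\mathbb R^I$,

$$f_k(x+y)\ge f_k(x)+\langle p_x,y\rangle+\theta|y|\qquad\text{for all }y\in\mathbb R^I,\ r_k\le|y|\le\rho.$$

Consider the points $x\in r_k\mathbb Z^I$ with $|x|\le\rho/2$. There are at least $c(\rho/r_k)^m$ of them. Suppose that $\mathcal D(x)$ and $\mathcal D(x')$ hold at two distinct such points. Adding the two inequalities, with $y=x'-x$ and $y=x-x'$, gives

$$\langle p_{x'}-p_x,\,x'-x\rangle\ge2\theta|x'-x|.$$

So the slopes $p_x$ are $2\theta$-separated.

Taking $y$ of length $r_k$ along the $i$th axis, in both directions, places the $i$th coordinate of $p_x$ between two difference quotients of $f_k$. By Lemma 1(c), this coordinate is within $Y(2\rho)^\gamma$ of $\partial_if_k(0)$. The number of points at which $\mathcal D(x)$ holds is therefore at most $C(1+Y\rho^\gamma/\theta)^m$.

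We have $\theta\le Cr_k^\gamma\le C\rho^\gamma$. Taking expectations and using stationarity,

$$\mathbf P(\mathcal D(0))\le C\Big(\frac{r_k}\rho\Big)^m\Big(\frac{\rho^\gamma}\theta\Big)^m=C\rho^{-m/(2d)}k^{-m/2}\le C\rho^{-1/2}k^{-m/2}.\tag{22}$$

*Step 2: a recursion over scales.* Keep the assumptions of Step 1. Put $j=k/4$, and take $Z$ and $\phi$ from Lemma 4. For $|y|\ge r_k$ we have $\eta_k\le\theta|y|$. By (8), there is a constant $b$ such that

$$b\phi(y)\ge\theta|y|+3B\eta_k,\qquad r_k\le|y|\le\rho.$$

So if $f_k-b\phi$ satisfies (10), then $\mathcal D(0)$ occurs.

Choose a constant $z$ with $\mathbf P\{Z>z\}\le2^{-d-1}$ for all $k$. By (9) and (22),

$$\mathbf P(\mathcal C_k\cap\{Z\le z\})\le C\rho^{-1/2}k^{-m/2}.$$

Since $Z$ is independent of $\mathcal C_j$, (21) gives

$$\mathbf P(\mathcal C_k\cap\{Z>z\})\le2^{-d-1}\mathbf P(\mathcal C_j)+C2^{-32dj}.$$

The numbers $q_k=k^{m/2}\mathbf P(\mathcal C_k)$ thus satisfy

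$$q_k\le C\rho^{-1/2}+\tfrac12q_{k/4}.$$

In the remaining cases, $k=1$ or $r_k>\rho$, we have directly $q_k\le k^{d/2}\le C\rho^{-1/2}$. Induction proves the first bound in (11).

*Step 3: the Hessian.* Write

$$H_n=H_1+\sum_j(H_{4j}-H_j)+(H_n-H_k),$$

where $j$ runs over the powers of 4 not exceeding $k/4$. By (21), independence and the Cauchy–Schwarz inequality,

$$\mathbf E\big[\|H_{4j}-H_j\|^{2m};\mathcal C_k\big]\le Cj^m\Big(\mathbf P(\mathcal C_j)+\mathbf P(\mathcal B_j\cup\mathcal B_k)^{1/2}\Big)\le C\rho^{-1/2}j^{m/2}.$$

The term $H_n-H_k$ is independent of $\mathcal C_k$, so it satisfies the same bound with $j=k$. The term $H_1$ has bounded moments. Minkowski's inequality in $L^{2m}$, together with $\sum_jj^{1/4}\le Ck^{1/4}$, gives the second bound in (11). □

*Proof of Lemma 6* For the first assertion we may assume $n\ge4$. Let $k$ be the power of 4 with $4k\le n<16k$, and put

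$$\mathcal E_n=\mathcal B_k\cup\{2\sqrt d\,Y>4^k\}.$$

By Lemma 1, $\mathbf P(\mathcal E_n)\le C2^{-2dn}$.

Let $v\in\Gamma_n$ with $m=m(v)\ge1$, and put

$$\rho(v)=\min_{i\in I(v)}\min\{v_i,1-v_i\},\qquad X(v)=\sqrt n+\|H_n(v)\|+W_n(v).$$

Suppose that $Q_n(v)$ meets $V(\eta_n)$ and that $\mathcal E_n$ does not occur. Since $r_n\le4^{-k}r_k^2$,

$$f(v)-f^*\le\eta_n+\sqrt d\,Yr_n\le\eta_k.$$

The points $v+y$ with $y\in\mathbb R^{I(v)}$ and $|y|\le\rho(v)$ lie in $A$. Hence $\mathcal C_k=\mathcal C_k(v,I(v),\rho(v))$ occurs, with $p=0$.

By (11) and Lemma 1(a), $\mathbf E[X(v)^{2m};\mathcal C_k]\le C\rho(v)^{-1/2}n^{m/2}$. Combining this with the bound on $\mathbf P(\mathcal C_k)$ by the Cauchy–Schwarz inequality, and also applying Markov's inequality, we get for $z>0$

$$\mathbf E[X(v)^m;\mathcal C_k]\le C\rho(v)^{-1/2},\qquad\mathbf E\big[X(v)^m;\mathcal C_k,\,X(v)>z\sqrt n\big]\le Cz^{-m}\rho(v)^{-1/2}.\tag{23}$$

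On each face of $A$, comparison with $\int_0^1x^{-1/2}dx$ shows that $\sum_vr_n^{m(v)}\rho(v)^{-1/2}\le C$. There are $2^d$ cells with $m(v)=0$. By (7) and (23),

$$\mathbf EK_n(\eta_n)\le2^d+C\sum_vr_n^{m(v)}\rho(v)^{-1/2}+C2^{dn}\mathbf P(\mathcal E_n)\le C.$$

For (12), let $\eta_{l+1}<t\le\eta_l$. Each cell of level $l$ meets at most $C(1+r_l/r_n)^d$ cells of level $n$, and $r_l\asymp R(t)$. The bound on $\mathbf EK_l(\eta_l)$ thus gives (12). For $\eta_1<t\le1/2$ it suffices to count all cells. This proves (a).

The Cameron–Martin space of $f$ contains all smooth functions of compact support, so the law of $f$ has full support in $C(A)$ [23]. Hence, with some probability $q>0$, all minimizers lie in $A_0$. In that case a cell $Q_n(v)$ containing $x^*$ has $m(v)=d$.

By (7) and (23), the probability that some cell with $m(v)=d$ and $X(v)>z\sqrt n$ meets $V(\eta_n)$ is at most $Cz^{-d}+\mathbf P(\mathcal E_n)$. This is less than $q/2$ for a suitable constant $z$ and all large $n$.

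So, with probability at least $q/2$, we have $x^*\in A_0\cap Q_n(v)$ for some $v$ with $m(v)=d$ and $X(v)\le z\sqrt n$. By (6) and the definition of $W_n(v)$, the oscillation of $f$ on $\{x:\|x-v\|_\infty\le2r_n\}$ is then at most $Cr_n^2X(v)\le C\eta_n$. This cube contains the ball of radius $r_n$ around $x^*$, which proves (b). □

*Proof of Lemma 7* We may assume that $n$ is large. Fix $v\in\Gamma_n$, and put

$$Q=Q_n(v),\qquad\lambda=n^{1/20},\qquad O=\{x\in A:|x-v|\ge\lambda r_n\}.$$

Let $E$ be the set of $g\in C(A)$ with

$$\min_Og=\min_Ag,\qquad\min_Qg\le\min_Ag+\eta_n.$$

If $Q$ is remote, then $f\in E$. Take $Z$ and $\phi$ from Lemma 4 with $k=n$. By (8), $\phi\ge0$ everywhere, $\phi\le C\eta_n$ on $Q$, and $\phi\ge c\lambda\eta_n$ on $O$.

For a fixed sample function, consider the numbers $b\in[0,1]$ with $f-b\phi\in E$. If there is one, the first two properties of $\phi$ show that $Q$ meets $V(C\eta_n)$. Moreover, the function

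$$b\mapsto\min_Q(f-b\phi)-\min_O(f-b\phi)$$

increases at rate at least $(c\lambda-C)\eta_n$, and its value lies in $[0,\eta_n]$ whenever $f-b\phi\in E$. The set of such $b$ therefore has measure at most $C/\lambda$. Integrating (9) over $b\in[0,1]$ gives

$$\mathbf P\{f\in E,\ Z\le z\}\le\frac{Ce^z}\lambda\,\mathbf P\{Q\cap V(C\eta_n)\ne\emptyset\}.$$

The variable $Z$ is tilt-free, so (7) and the Cauchy–Schwarz inequality give

$$\mathbf P\{f\in E,\ Z>z\}\le Cr_n^{m(v)}n^{d/2}e^{-cz^2}.$$

Take $z=C\sqrt{\log n}$ with $C$ large, and sum over $v$ using (12). The expected number of remote cells is at most

$$Cn^{-1/20}e^{C\sqrt{\log n}}+C/n\le Cn^{-1/30}.\qquad\square$$

## References

1. Kushner, H.J.: A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise. J. Basic Eng. **86**, 97–106 (1964)
2. Zhigljavsky, A., Žilinskas, A.: Stochastic Global Optimization. Springer, Berlin (2008)
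3. Wasilkowski, G.W.: On average complexity of global optimization problems. Math. Program. **57**, 313–324 (1992)
4. Novak, E., Woźniakowski, H.: Tractability of Multivariate Problems, vol. II. European Mathematical Society, Zürich (2010)
5. Calvin, J., Gimbutienė, G., Phillips, W.O., Žilinskas, A.: On convergence rate of a rectangular partition based global optimization algorithm. J. Glob. Optim. **71**, 165–191 (2018)
6. Ritter, K.: Approximation and optimization on the Wiener space. J. Complex. **6**, 337–364 (1990)
7. Calvin, J.M., Hefter, M., Herzwurm, A.: Adaptive approximation of the minimum of Brownian motion. J. Complex. **39**, 17–37 (2017)
8. Grill, J.-B., Valko, M., Munos, R.: Optimistic optimization of a Brownian. In: Advances in Neural Information Processing Systems 31 (2018)
9. Calvin, J.M.: A lower bound on complexity of optimization on the Wiener space. Theor. Comput. Sci. **383**, 132–139 (2007)
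10. Grünewälder, S., Audibert, J.-Y., Opper, M., Shawe-Taylor, J.: Regret bounds for Gaussian process bandit problems. In: Proceedings of AISTATS (2010)
11. de Freitas, N., Smola, A., Zoghi, M.: Exponential regret bounds for Gaussian process bandits with deterministic observations. In: Proceedings of ICML (2012)
12. Munos, R.: Optimistic optimization of a deterministic function without the knowledge of its smoothness. In: Advances in Neural Information Processing Systems 24 (2011)
13. Kawaguchi, K., Kaelbling, L.P., Lozano-Pérez, T.: Bayesian optimization with exponential convergence. In: Advances in Neural Information Processing Systems 28 (2015)
14. Hansen, P., Jaumard, B., Lu, S.-H.: On the number of iterations of Piyavskii's global optimization algorithm. Math. Oper. Res. **16**, 334–350 (1991)
15. Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In: Advances in Neural Information Processing Systems 34 (2021)
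16. Zhao, R.: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
17. Sinai, Ya.G.: Statistics of shocks in solutions of inviscid Burgers equation. Commun. Math. Phys. **148**, 601–621 (1992)
18. Molchan, G.: The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points. J. Stat. Phys. **167**, 1546–1554 (2017)
19. Aurzada, F., Dereich, S.: Universality of the asymptotics of the one-sided exit problem for integrated processes. Ann. Inst. Henri Poincaré Probab. Stat. **49**, 236–251 (2013)
20. Santin, G., Haasdonk, B.: Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. Dolomites Res. Notes Approx. **10**, 68–78 (2017)
21. Traub, J.F., Wasilkowski, G.W., Woźniakowski, H.: Information-Based Complexity. Academic Press, New York (1988)
22. Adler, R.J., Taylor, J.E.: Random Fields and Geometry. Springer, New York (2007)
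23. Bogachev, V.I.: Gaussian Measures. American Mathematical Society, Providence (1998)
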